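# Regret Dominates Estimation Error for Every Context Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhang and Zhang (2022) proved that the regret of a linear contextual bandit algorithm dominates the error of an estimator of the parameter's direction. Their contexts are built from normal vectors and, with more than two arms, have a product form. We remove both restrictions. First, we find the best constant in their inequality for every context distribution and every number of arms. It is bounded below independently of the dimension for i.i.d. log-concave arms, and it is zero for finitely supported contexts. Our main theorem is a worst-case reduction that holds even then. For every context distribution and every symmetric convex parameter set with bounded mean rewards, the minimax regret per period dominates, up to one logarithmic factor, the minimax error in estimating all reward differences from i.i.d. regression data. For two arms and the Euclidean ball, the logarithm disappears.

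## 1. Introduction

An accurate estimate of the reward function gives a good policy. He et al. (2022) asked whether such an estimate is also necessary. Their main theorem (Theorem 3.2) concerns two arms whose contexts differ by a $\mathcal N(0,\Sigma)$ vector. It associates with every algorithm an estimator $\hat\theta_t$ such that the expected regret in period $t$ satisfies

$$
R_t(\theta)\ge c\,\|\theta\|_\Sigma\,L_\Sigma(\theta,\hat\theta_t),\qquad 
L_\Sigma(\theta,\hat\theta)=E\left\|\frac{\theta}{\|\theta\|_\Sigma}-\frac{\hat\theta}{\|\hat\theta\|_\Sigma}\right\|_\Sigma^2, \tag{1}
$$

where $\|v\|_\Sigma^2=v^\top\Sigma v$. They extend (1) to truncations, to certain mixtures, and to $K$-armed problems assembled from $\lfloor\log_2K\rfloor$ two-armed ones. They remark that elliptical contexts can be treated similarly, and leave the general relation between acting and estimating open.

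We give two answers for general contexts. For a fixed parameter, the best constant in (1) is half of a curvature parameter of the context distribution (Theorem 3.1). This turns their bound into an identity and extends it far beyond elliptical contexts. It also shows that (1) can fail.

In the worst case over a symmetric convex parameter set, estimation is necessary whatever the contexts are. Suppose that mean rewards lie in $[-1,1]$. Let $\mathcal E_n$ be the minimax error in estimating the reward differences between arms from $n$ regression samples. Theorem 3.5 shows that the minimax regret over $T$ periods satisfies

$$
R_{[T]}\ \ge\ \frac{c\,T\,\mathcal E_n}{\log(6\sqrt K/\mathcal E_n)},\qquad n=32KT .
$$

The contexts may be discrete, degenerate and arbitrarily dependent across arms. The dimension does not appear, and the error measures the size of the reward differences as well as their signs.

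A prior that is hard for estimation may be easy for decision making, so the proof has to construct a new one. We start from half the difference of two posterior draws in the regression problem. We then repeatedly run the bandit algorithm and average the parameter with a posterior redraw. Each step shrinks the parameter by a constant factor, but lowers its optimal reward by at most the algorithm's regret.

### 1.1. Related Work

**Regret and Estimation.** Reductions in the sufficient direction, from regression to low regret, are available for general reward classes (Foster & Rakhlin, 2020). In the necessary direction, the closest result is that of He et al. (2022). Singhvi et al. (2026) give the exact one-period regret of greedy rules for independent normal arms, and determine the Bayes regret in a proportional limit. Banerjee et al. (2022) show that low regret forces informative data on curved action sets. Ma et al. (2026) study the conflict between regret and inference from the algorithm's own trajectory. Our main theorem instead compares regret with a separate regression problem.

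**Geometry of the Contexts.** Representing a decision rule by its mean selected context follows Hanna et al. (2023). Abeille et al. (2025) analyze regret through the curvature of a support function. The two-armed log-concave case of Proposition 3.2 is close to the estimates for halfspaces of Balcan & Long (2013). For more arms we use the random-polygon calculation of Rényi & Sulanke (1963).

**Decisions versus Estimation.** Yang (1999) showed that classification and regression have the same minimax rate for many sufficiently rich classes. With exact data and deterministic algorithms, optimization over a symmetric convex class is as hard as uniform approximation (Wasilkowski, 1984; Novak, 1988). That argument, like Donoho's (1994) for linear functionals, uses the difference of two indistinguishable parameters. We use a random difference and control it with an information inequality in the style of Russo & Zou (2016). To our knowledge, the iteration and the resulting distribution-free reduction are new.

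### 1.2. Comparison

| Result | Contexts | Parameters | Estimated quantity | Factor |
|---|---|---|---|---|
| He et al. (2022) | Normal and variants; product form if $K>2$ | Each $\theta$ | Direction | Unspecified constant |
| Theorem 3.1 | Arbitrary | Each $\theta$ | Direction | Best constant |
| Proposition 3.2 | I.i.d. log-concave arms | Each $\theta$ | Direction | $K^{-1/2}$, sharp order |
| Theorem 3.5 | Arbitrary, bounded mean rewards | Minimax, symmetric convex set | All reward differences | One logarithm |
| Proposition 4.1 | Arbitrary in the unit ball, $K=2$ | Minimax, unit ball | All reward differences | Universal constant |

*Table 1. Reductions from regret to estimation error.*

## 2. A General Formulation

Throughout, $c$ and $C$ denote positive universal constants.

**Bandit Problems.** In period $t$, the contexts $(x_{t1},\dots,x_{tK})\in(\mathbb R^d)^K$ are drawn independently of the past from a distribution $F$ with finite second moments, where $K\ge2$. The algorithm, which may know $F$, selects an arm $a_t$ and observes $x_{ta_t}^\top\theta+\xi_t$. The noises $\xi_t$ are independent and standard normal. The history includes the algorithm's random seed.

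The optimal expected reward under a parameter $v$ is

$$
h(v)=E\max_a x_a^\top v .
$$

A *decision rule* is a possibly randomized map from contexts to arms. If $m$ is the mean of the context it selects, then

$$
m^\top v\le h(v)\ \text{ for all }v,\qquad\text{and its regret under }\theta\text{ is }h(\theta)-m^\top\theta. \tag{2}
$$

Let $R_t(\theta)$ be an algorithm's expected regret in period $t$. The minimax regret is $R_{[T]}(\Theta)=\inf\sup_{\theta\in\Theta}\sum_{t\le T}R_t(\theta)$, with the infimum over algorithms. Let $S_T(\Theta)$ be the minimax expected regret of a single decision rule announced after $T$ periods of free exploration. Announcing the rule used in a uniformly random period shows that

$$
S_T(\Theta)\le R_{[T]}(\Theta)/T .
$$

**Regression Problems.** A regression sample consists of i.i.d. pairs $(g_i,y_i)$ with $g_i\sim P$ and $y_i=g_i^\top\theta+\xi_i$. Write $\Sigma_P=E\,gg^\top$, $\langle u,v\rangle_P=u^\top\Sigma_Pv$ and $\|v\|_P^2=\langle v,v\rangle_P$. Let $\kappa$ satisfy

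$$
E\max_a(x_a^\top v)^2\le\kappa\|v\|_P^2\qquad\text{for all }v. \tag{3}
$$

The *uniform design* takes $P$ to be the law of the context of a uniformly random arm. It satisfies (3) with $\kappa=K$ for every $F$.

We measure an estimation error $v=\hat\theta-\theta$ by

$$
W(v)=E\max_{a,b}\,(x_a-x_b)^\top v=h(v)+h(-v).
$$

This is the largest error in a reward difference, averaged over the contexts. The minimax errors for this loss and for squared prediction loss are

$$
\mathcal E_n(\Theta)=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\,W(\hat\theta-\theta),\qquad 
r_n(\Theta)^2=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|_P^2 ,
$$

where $\hat\theta$ uses $n$ samples and may be randomized.

**Parameter Sets.** Let $\mathcal B=\{v:|g^\top v|\le1\ P\text{-a.s.}\}$. Under the uniform design, $\Theta\subseteq\mathcal B$ says that mean rewards lie in $[-1,1]$. We call $\Theta$ *symmetric* if $\Theta=-\Theta$.

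Let $\Theta^{(k)}$ be the set of averages of $2^k$ points of $\Theta$, with repetitions allowed. If $\Theta$ is convex, then $\Theta^{(k)}=\Theta$. For sparse vectors or low-rank matrices, the operation multiplies the sparsity or rank by at most $2^k$.

## 3. A Distribution-Free Lower Bound

Section 3.1 determines when (1) holds. Section 3.2 gives the main theorem, and Section 3.3 compares it with upper bounds. All proofs are in the appendix.

### 3.1. A Fixed Parameter

For a positive definite $\Sigma$, define

$$
\rho_\Sigma(F)=\max\{\rho\ge0:\ h-\rho\|\cdot\|_\Sigma\text{ is convex}\}.
$$

**Theorem 3.1.** *For every $F$, every algorithm and every $t$, there is a randomized estimator $\hat\theta_t$, computed from the decision rule of period $t$, such that*

$$
R_t(\theta)\ge\frac{\rho_\Sigma(F)}2\,\|\theta\|_\Sigma\,L_\Sigma(\theta,\hat\theta_t)\qquad\text{for all }\theta\ne0 .
$$

*Equality holds if $h-\rho_\Sigma(F)\|\cdot\|_\Sigma$ is linear. For every $F$, the statement is false with any larger constant, however the estimators are chosen.*

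If $K=2$ and $x_1-x_2\sim\mathcal N(0,\Sigma)$, then $h$ is a linear function plus $\|\cdot\|_\Sigma/\sqrt{2\pi}$. Thus (1) holds with equality and $c=1/\sqrt{8\pi}$. The estimator takes only two values given the history, so keeping the likelier one gives a deterministic estimator at the cost of a factor of two.

The constant remains positive without any rotational symmetry.

**Proposition 3.2.** *Let $d\ge2$, and let the arms be i.i.d. with positive definite covariance $\Sigma$.*

*(a) If every two-dimensional orthogonal projection of $\Sigma^{-1/2}x_1$ has a density bounded by $M$, then $\rho_\Sigma(F)\ge cM^{-2}K^{-7/2}$.*

*(b) If $x_1$ is log-concave, then $\rho_\Sigma(F)\ge cK^{-1/2}$. For the uniform distribution on a cube, $\rho_\Sigma(F)\le CK^{-1/2}$.*

Part (a) needs no lower bound on the density and allows heavy tails.

In contrast, suppose that $F$ has finite support and $d\ge2$. Then $h$ is linear on an open cone, so $\rho_\Sigma(F)=0$. One decision rule is optimal throughout that cone, so even zero regret does not determine the direction of $\theta$. A reduction for all contexts must therefore use the algorithm's performance at other parameters.

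### 3.2. The Worst Case over a Parameter Set

Call a finitely supported random vector $\delta\in\mathcal B$ *$n$-diffuse* if

$$
E\exp\Big(\frac n4\langle v,\delta\rangle_P-\frac n8\|v\|_P^2\Big)\le1\qquad\text{for all }v\in\mathcal B. \tag{4}
$$

This is a sub-Gaussian bound at the noise level of $n$ samples. Every estimation problem produces such vectors.

**Lemma 3.3.** *Draw $\theta$ from a finitely supported prior on $\mathcal B$, draw $n$ regression samples under $\theta$, and draw $\theta'$ from the posterior given the samples. Then $(\theta-\theta')/2$ is $n$-diffuse.*

A diffuse vector with a large optimal reward forces large regret.

**Lemma 3.4.** *Let $\delta$ be $n$-diffuse with $n\ge32\kappa T$, and let $k\ge1$. If $\Theta'$ contains every average of $2^j$ points of the support of $\delta$ for $0\le j<k$, then*

$$
E\,h(\delta)\le k\,S_T(\Theta')+(3/4)^k\sqrt{\kappa\,E\|\delta\|_P^2}.
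$$

Together, the lemmas give our main result.

**Theorem 3.5.** *Let $F$, $K$ and $d$ be arbitrary, let $P$ satisfy (3), and let $\Theta\subseteq\mathcal B$ be compact and symmetric. For all integers $n\ge32\kappa T$ and $k\ge1$,*

$$
\mathcal E_n(\Theta)\le4k\,S_T(\Theta^{(k)})+3\,(3/4)^k\sqrt\kappa\,r_n(\Theta). \tag{5}
$$

*In particular, if $\Theta$ is also convex and $\mathcal E_n(\Theta)>0$, then*

$$
\frac{R_{[T]}(\Theta)}T\ \ge\ S_T(\Theta)\ \ge\ \frac{\mathcal E_n(\Theta)}{8k^*},\qquad 
k^*=\left\lceil\log_{4/3}\frac{6\sqrt\kappa\,r_n(\Theta)}{\mathcal E_n(\Theta)}\right\rceil. \tag{6}
$$

The zero estimator gives $r_n\le1$, which yields the bound in the introduction. The factor $k^*$ is a constant whenever $\mathcal E_n$ and $\sqrt\kappa\,r_n$ have the same order. Since $d$ is unrestricted, one-hot contexts extend the theorem to every closed symmetric convex class of $[-1,1]$-valued reward functions on a finite context space.

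Neither symmetry nor convexity can be dropped from (6). Take $d=1$, $x_1=1$ and $x_2=-1$. The minimax regret is zero on $[1/2,1]$ and bounded in $T$ on $\{1/2\le|\theta|\le1\}$, while $\mathcal E_n$ has order $n^{-1/2}$ on both sets.

### 3.3. Comparing with an Upper Bound

**Proposition 3.6.** *Let $P$ be the uniform design.*

*(a) For every $F$ and $\Theta$, $S_n(\Theta)\le\mathcal E_n(\Theta)$.*

*(b) Suppose that $K=2$, that the arms are i.i.d. with a law symmetric about the origin, and that $\Theta\subseteq\mathcal B$ is compact, symmetric and convex. Then*

$$
R_{[T]}(\Theta)\le\sum_{t=0}^{T-1}\mathcal E_t(\Theta)\le C\big(1+R_{[T]}(\Theta)\big)\log^2(2T).
$$

Part (a) and (6) give $S_n\le\mathcal E_n\le8k^*S_T$ at $n=32KT$. Thus, for every context distribution, learning a good policy and estimating all reward differences are equally hard, up to a factor $32K$ in sample size and a logarithm in accuracy.

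## 4. Applications of the Reduction

In this section $K=2$, $z=x_1-x_2$, and $P$ is the uniform design. Thus $\kappa=2$ and $W(v)=E|z^\top v|$.

### 4.1. The Basic Model

For the Euclidean ball, the iteration can be replaced by a single smooth prior built from the covariance of the diffuse vector. Define

$$
\psi_n=\max\Big\{E\sqrt{z^\top\Lambda z}:\ \Lambda\succeq0,\ \operatorname{tr}\Lambda\le1,\ \Sigma_P^{1/2}\Lambda\Sigma_P^{1/2}\preceq I/n\Big\}.
$$

**Proposition 4.1.** *Let $\Theta$ be the unit Euclidean ball. For every $F$ with $\|x_1\|_2,\|x_2\|_2\le1$,*

$$
S_T(\Theta)\le\mathcal E_T(\Theta)\le4\psi_T\le960\,S_T(\Theta).
$$

*Hence $R_{[T]}(\Theta)\ge T\psi_T/240$. If the arms are i.i.d. and symmetric about the origin, then also $R_{[T]}(\Theta)\le9T\psi_T$.*

For example, suppose that $\Sigma_P\preceq I/d$, $E\|z\|_2\ge c$ and $T\ge d^2$. The choice $\Lambda=(d/T)I$ gives the familiar $\Omega(\sqrt{dT})$ bound for every such distribution.

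### 4.2. The Sparse Problem

He et al. (2022) derive their sparse lower bound with normal contexts. Lemma 3.4 gives the same rate for a class that includes discrete contexts. Let $\Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}$.

**Proposition 4.2.** *Suppose that the contexts lie in $[-1,1]^d$, that $\Sigma_P\preceq I$, and that $E|z^\top v|\ge\alpha\|v\|_2$ for some $\alpha>0$ and all $s$-sparse $v$. There are $c_\alpha,C_\alpha>0$, depending only on $\alpha$, such that for $C_\alpha\le s\le d$,*

$$
R_{[T]}(\Theta_s)\ge c_\alpha\min\Big\{\sqrt{sT\log(ed/s)},\ T/\sqrt s\Big\}.
$$

Contexts made of independent uniform signs satisfy the hypotheses with $\alpha=1$, although (1) fails for them.

## 5. Conclusion

Whether regret controls estimation error at a fixed parameter depends on the curvature of the optimal reward, and Theorem 3.1 gives the exact constant. In the worst case over a symmetric convex set with bounded mean rewards, it does so for every context distribution. We do not know whether the logarithm in (6) is necessary in general. Theorem 3.5 applies to private and batched algorithms, but it does not measure the additional cost of those constraints.

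## A. Appendix

In the first two proofs we take $\Sigma=I$, by the change of variables $x\mapsto\Sigma^{-1/2}x$, $\theta\mapsto\Sigma^{1/2}\theta$. For a unit vector $v$, let $m_v$ be the mean context selected by a rule that is greedy for $v$. Then $m_v^\top v=h(v)$.

**Proof of Theorem 3.1.** Write $\rho=\rho_I(F)$. If $\rho=0$, the inequality is trivial, and if $h$ is also linear, (2) shows that every rule has zero regret.

Suppose that $\rho>0$. The convex, positively homogeneous function $h_0=h-\rho\|\cdot\|_2$ is the support function of a compact convex set $D$. Hence $h$ is the support function of $D+\rho B$, where $B$ is the unit ball. By (2), the mean context $m_t$ of the rule used in period $t$ lies in $D+\rho B$.

Let $p_t$ be the point of $D$ nearest to $m_t$, and put $w_t=(m_t-p_t)/\rho\in B$. Let $\hat\theta_t=\pm w_t/\|w_t\|_2$ with probabilities $(1\pm\|w_t\|_2)/2$, using a fixed direction if $w_t=0$. This is a unit vector with conditional mean $w_t$. We have

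$$
h(\theta)-m_t^\top\theta=\big[h_0(\theta)-p_t^\top\theta\big]+\rho\big(\|\theta\|_2-w_t^\top\theta\big).
$$

The bracket is nonnegative, and it vanishes if $h_0$ is linear. The last term has expectation $\frac\rho2\|\theta\|_2L_I(\theta,\hat\theta_t)$. This proves the inequality and the equality case.

Now suppose that the statement holds with a constant $\rho'/2>0$. Apply it in period 1 to the rule that is greedy for a unit vector $v$. The estimator has seen no rewards, so $w=E[\hat\theta_1/\|\hat\theta_1\|_2]$ does not depend on $\theta$. The inequality becomes

$$
h(\theta)-\rho'\|\theta\|_2\ge(m_v-\rho'w)^\top\theta\qquad\text{for all }\theta .
$$

At $\theta=v$ it says that $w^\top v\ge1$. Since $\|w\|_2\le1$, equality holds there. As $v$ is arbitrary, $h-\rho'\|\cdot\|_2$ is a supremum of linear functions. Therefore $\rho'\le\rho$. □

**Proof of Proposition 3.2.** Translating all arms by the same vector adds a linear function to $h$, so we may assume that they are centered.

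*A formula for greedy regret.* Fix unit vectors $u,v$, and project the arms onto a plane containing both. Let $p$ be the density of a projected arm. Write $e_\phi=(\cos\phi,\sin\phi)$, and choose coordinates so that $v=e_0$ and $u=e_\beta$ with $0\le\beta\le\pi$.

Walk counterclockwise along the convex hull of the projected arms, from the best arm for $v$ to the best arm for $u$. (A segment is treated as two opposite edges.) The walk uses the edges whose outer normals $e_\phi$ have $0<\phi<\beta$. Each raises the reward under $u$ by its length times $\sin(\beta-\phi)$.

Parametrize an ordered pair of points as $se_\phi+we_{\phi+\pi/2}$ and $se_\phi+w'e_{\phi+\pi/2}$, with $w<w'$. The Jacobian is $w'-w$. For fixed $\phi$, let $f$ and $G$ be the density and distribution function of the coordinate $s$ of one arm, and let $\sigma^2(s)$ be the conditional variance of its coordinate $w$. The pair forms an edge with probability $G(s)^{K-2}$, and

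$$
\iint_{w<w'}(w'-w)^2p(s,w)p(s,w')\,dw\,dw'=f(s)^2\sigma^2(s).
$$

Summing over ordered pairs gives

$$
h(u)-m_v^\top u=\int_0^\beta J(\phi)\sin(\beta-\phi)\,d\phi,\qquad 
J(\phi)=K(K-1)\int G^{K-2}f^2\sigma^2\,ds .
$$

If $J\ge\rho_0$ in every plane and direction, then $h(u)-m_v^\top u\ge\rho_0(1-u^\top v)$. Thus $h-\rho_0\|\cdot\|_2$ is the supremum of the linear functions $u\mapsto(m_v-\rho_0v)^\top u$, and $\rho_I(F)\ge\rho_0$.

It remains to bound $J$. Put $M_s=\sup_wp(s,w)$. A density bounded by $b$ has variance at least $1/(12b^2)$, so

$$
\sigma^2(s)\ge\frac{f(s)^2}{12M_s^2}. \tag{7}
$$

*Part (a).* Let $U$ be the interval on which $1/(2K)\le1-G\le1/K$. Chebyshev's inequality gives $|U|\le2\sqrt{2K}$, and $G^{K-2}\ge1/e$ on $U$. By Hölder's inequality, $\int_Uf^4\ge(2K)^{-4}|U|^{-3}$. Now (7) gives $J\ge cM^{-2}K^{-7/2}$.

*Part (b).* An isotropic log-concave density on $\mathbb R^2$ is at most $C$ everywhere and at least $c$ on the disc of radius $1/9$ (Lovász & Vempala, 2007, Theorem 5.14). In particular, $f(0)\ge c$ and $1-G(0)\ge c$.

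Fix $s\ge0$ with $G(s)<1$, and put $a=1/20$ and $\ell=s+a$. Choose $w_0$ with $p(s,w_0)\ge M_s/2$. By log-concavity and $M_s\le C$, we have $p\ge cM_s$ on the triangle with base $\{-a\}\times[-a,a]$ and apex $(s,w_0)$. Hence

$$
f(s-\tau)\ge cM_s\tau/\ell\qquad(0\le\tau\le\ell). \tag{8}
$$

Inserting (8) into $\int(s'+a)^2f(s')\,ds'=1+a^2$ gives $M_s\ell^3\le C$.

Let $\Delta=(1-G(s))/f(s)$. This ratio is nonincreasing for a log-concave $f$, so $\Delta\le1/f(0)\le C\ell$. Let $-\lambda$ be a supergradient of $\log f$ at $s$, so that $f(s')\le f(s)e^{-\lambda(s'-s)}$ for all $s'$. If $\lambda>0$, integrating over $s'>s$ gives $\lambda\le1/\Delta$. Whatever the sign of $\lambda$, it follows that $f(s-\tau)\le ef(s)$ for $0\le\tau\le\Delta$.

Taking $\tau=\min\{\Delta,\ell\}$ in (8) now yields

$$
f(s)\ge cM_s\Delta/\ell\ge cM_s^{4/3}\Delta .
$$

Thus $f^2\ge cM_s^{4/3}(1-G)$ at $s$, and (7) gives $f\sigma^2\ge c(1-G)^{3/2}$. Substituting $q=1-G(s)$, we obtain

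$$
J\ge cK^2\int_0^{\min\{c,1/K\}}(1-q)^{K-2}q^{3/2}\,dq\ge cK^{-1/2}.
$$

For sharpness, let the arms be uniform on $[-\sqrt{12},0]^d$. Take $u=(2,1,0,\dots,0)$ and $v=(1,2,0,\dots,0)$, so that $h(u),h(v)\le0$. Subadditivity of $h-\rho_I(F)\|\cdot\|_2$ gives

$$
(2\sqrt5-3\sqrt2)\,\rho_I(F)\le-h(u+v)=3E\min_aY_a ,
$$

where $Y_a$ is the sum of the absolute values of the first two coordinates of $x_a$. Since $\Pr(Y_a\le y)\ge cy^2$ on the range of $Y_a$, the right side is at most $CK^{-1/2}$. □

The next three proofs establish the main theorem and do not use the preceding two.

**Proof of Lemma 3.3.** Fix $v,\theta\in\mathcal B$ and $\lambda=\pm1/4$. For one sample, put $a=g^\top v$, $b=g^\top\theta$ and $u=\lambda ab+\lambda^2a^2/2$. Then $|u|\le\frac98|\lambda a|\le1$. Integrating out the noise and using $e^u\le1+u+u^2$ gives

$$
Ee^{\lambda ay}=Ee^u\le\exp\big(\lambda\langle v,\theta\rangle_P+2\lambda^2\|v\|_P^2\big).
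$$

Define $Z(\theta)=\sum_{i\le n}(g_i^\top v)y_i-n\langle v,\theta\rangle_P$. By independence of the samples and averaging over the prior,

$$
Ee^{\pm Z(\theta)/4}\le e^{n\|v\|_P^2/8}.
$$

The same bound holds for $Z(\theta')$, because $\theta'$ and $\theta$ have the same joint law with the data. The vector $\delta=(\theta-\theta')/2$ lies in $\mathcal B$ and satisfies

$$
\frac n4\langle v,\delta\rangle_P=\frac18\big(Z(\theta')-Z(\theta)\big).
$$

The Cauchy–Schwarz inequality gives (4). □

**Proof of Lemma 3.4.** Fix $\epsilon>S_T(\Theta')$ and an algorithm whose announced rule has expected regret at most $\epsilon$ on $\Theta'$. Put $\delta_0=\delta$.

Given $\delta_j$ with $j<k$, run the algorithm afresh for $T$ periods with true parameter $\delta_j$. Let $H$ be the history of this run alone. Draw $\delta_j'$ from the conditional law of $\delta_j$ given $H$, conditionally independently of $\delta_j$, and set

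$$
\delta_{j+1}=(\delta_j+\delta_j')/2 .
$$

By induction, $\delta_j$ is an average of $2^j$ points of the support of $\delta$, so it lies in $\Theta'$ for $j<k$. Since $\delta_j'$ has the law of $\delta_j$, convexity of the exponential shows that every $\delta_j$ is $n$-diffuse.

*The optimal reward falls by at most $\epsilon$.* Let $m$ be the mean context of the announced rule, which is a function of $H$. The pairs $(\delta_j,H)$ and $(\delta_j',H)$ have the same law. By (2),

$$
Eh(\delta_{j+1})\ge E\,m^\top\delta_{j+1}=E\,m^\top\delta_j\ge Eh(\delta_j)-\epsilon. \tag{9}
$$

*The second moment contracts.* Let $\mu=E[\delta_j\mid H]$, which lies in $\mathcal B$ by convexity. Put

$$
\Phi=\frac n4\langle\mu,\delta_j\rangle_P-\frac n8\|\mu\|_P^2 .
$$

Under the product of the marginal laws of $\delta_j$ and $H$, (4) gives $Ee^\Phi\le1$. Under their joint law, $E\Phi=\frac n8E\|\mu\|_P^2$. The Donsker–Varadhan inequality therefore bounds this quantity by the mutual information:

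$$
\frac n8E\|\mu\|_P^2\le I(\delta_j;H).
$$

Let $Q_v$ be the law of $H$ under parameter $v$. The chain rule for relative entropy and (3) give

$$
I(\delta_j;H)\le E\,\mathrm{KL}(Q_{\delta_j}\|Q_0)=\frac12\sum_{t\le T}E(x_{ta_t}^\top\delta_j)^2\le\frac{\kappa T}2E\|\delta_j\|_P^2 .
$$

Since $n\ge32\kappa T$, we get $E\|\mu\|_P^2\le\frac18E\|\delta_j\|_P^2$. By conditional independence,

$$
E\|\delta_{j+1}\|_P^2=\tfrac12E\|\delta_j\|_P^2+\tfrac12E\|\mu\|_P^2\le\tfrac9{16}E\|\delta_j\|_P^2. \tag{10}
$$

Finally, (3) implies $h(v)\le\sqrt\kappa\|v\|_P$. Iterating (9) and (10) gives

$$
Eh(\delta)\le k\epsilon+Eh(\delta_k)\le k\epsilon+(3/4)^k\sqrt{\kappa E\|\delta\|_P^2}.
$$

Let $\epsilon$ decrease to $S_T(\Theta')$. □

**Proof of Theorem 3.5.** We use the minimax theorem of statistical decision theory (Le Cam, 1986): for a dominated model, a compact metric action space and a bounded loss continuous in the action, the minimax risk of randomized procedures is the supremum of the Bayes risks over finitely supported priors. It applies to regression with action space $\Theta$ and loss $W(\hat\theta-\theta)$. Restricting the estimator to $\Theta$ can only increase the minimax risk.

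Fix such a prior, and let $\delta=(\theta-\theta')/2$ be as in Lemma 3.3. The posterior draw $\theta'$ is a $\Theta$-valued estimator, so the Bayes risk is at most $EW(\theta-\theta')$. The law of $\delta$ is symmetric. Hence

$$
\mathcal E_n(\Theta)\le\sup_{\text{priors}}2\,EW(\delta)=\sup_{\text{priors}}4\,Eh(\delta). \tag{11}
$$

Moreover, $E\|\theta-\theta'\|_P^2$ is twice the Bayes risk for squared prediction loss, so $E\|\delta\|_P^2\le r_n(\Theta)^2/2$.

By symmetry of $\Theta$, we have $\delta\in\Theta^{(1)}$. Lemma 3.4 therefore applies with $\Theta'=\Theta^{(k)}$. Combining it with (11) and $4/\sqrt2<3$ proves (5).

Since $W\le2\sqrt\kappa\|\cdot\|_P$, we have $\mathcal E_n\le2\sqrt\kappa\,r_n$, and so $k^*\ge1$. At $k=k^*$, the last term of (5) is at most $\mathcal E_n/2$. This proves (6). □

**Proof of Proposition 3.6.** If $a^*$ is optimal for $\theta$ and $a$ is greedy for $\hat\theta$, then

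$$
(x_{a^*}-x_a)^\top\theta\le(x_{a^*}-x_a)^\top(\theta-\hat\theta).
$$

The greedy rule thus has regret at most $W(\hat\theta-\theta)$. Uniform exploration supplies regression samples, which proves (a).

For (b), the common law of the arms is $P$. A rule that is greedy for $v$ and breaks ties uniformly selects a context whose density with respect to $P$ is

$$
w(x)=2\Pr(g^\top v<x^\top v)+\Pr(g^\top v=x^\top v).
$$

By symmetry, $w(x)+w(-x)=2$. Multiplying the selected context and its reward by an independent uniform sign therefore gives an exact regression sample, whatever $v$ is. An algorithm can thus act greedily in period $t+1$ on a nearly minimax estimator built from $t$ i.i.d. samples. This proves the first inequality.

For $64\le t<T$, apply (5) with $n=t$, horizon $\lfloor t/64\rfloor$ and $k=\lceil C\log(2T)\rceil$. Minimax regret is nondecreasing in the horizon, so

$$
\mathcal E_t\le CR_{[T]}\log(2T)/t+1/T .
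$$

Summing, and using $\mathcal E_t\le2$ for $t<64$, proves the second inequality. □

**Proof of Proposition 4.1.** The first inequality is Proposition 3.6(a).

For the second, take $\delta$ as in (11), and let $\Lambda=E\delta\delta^\top$. Then $E\delta=0$ and $\operatorname{tr}\Lambda\le1$. Expanding (4) to second order at $v=0$ gives $\Sigma_P\Lambda\Sigma_P\preceq(4/n)\Sigma_P$, so $\Lambda/4$ is feasible for $\psi_n$. Hence $EW(\delta)\le E\sqrt{z^\top\Lambda z}\le2\psi_n$, and (11) gives $\mathcal E_n\le4\psi_n$ for every $n\ge1$.

For the third, let $\Lambda$ attain $\psi_T$. Write $\Lambda/16=AA^\top$, where the columns of $A$ are orthogonal. Put $\theta=A\eta$, where the coordinates of $\eta$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Then $\theta\in\Theta$. Each coordinate has Fisher information $\pi^2$, variance $1/3-2/\pi^2$ and mean absolute value $1/2-2/\pi^2$.

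For any algorithm, the Fisher information about $\eta$ in its history $H$ is

$$
E\sum_{t\le T}A^\top x_{ta_t}x_{ta_t}^\top A\preceq2T\,A^\top\Sigma_PA\preceq I/8 .
$$

The Van Trees (1968) inequality bounds the Bayes mean squared error matrix below by the inverse of the sum of the prior information and the expected Fisher information. For $\bar\eta=E[\eta\mid H]$, it gives

$$
E(\eta-\bar\eta)(\eta-\bar\eta)^\top\succeq(\pi^2+1/8)^{-1}I\succeq I/10 .
$$

By the law of total variance, for every $w$,

$$
E|w^\top\bar\eta|\le\big(1/3-2/\pi^2-1/10\big)^{1/2}\|w\|_2\le0.176\|w\|_2 .
$$

Independent uniform signs $\varepsilon_i$ satisfy $E|\sum_i w_i\varepsilon_i|\ge\|w\|_2/\sqrt2$ (Szarek, 1976). Conditioning on the signs of the $\eta_i$ and applying Jensen's inequality gives

$$
E|w^\top\eta|\ge(1/2-2/\pi^2)\|w\|_2/\sqrt2\ge0.210\|w\|_2 .
$$

For two arms, $h$ is a linear function plus $W/2$. By (2), the Bayes regret of the announced rule is at least

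$$
Eh(A\eta)-Eh(A\bar\eta)=\tfrac12E\big[|z^\top A\eta|-|z^\top A\bar\eta|\big]\ge\tfrac1{60}E\|A^\top z\|_2=\frac{\psi_T}{240},
$$

where $z$ is independent of $(\eta,H)$. This proves the third inequality.

Finally, rescaling $\Lambda$ shows that $\psi_t\le\sqrt{T/t}\,\psi_T$ for $1\le t\le T$. The choice $\Lambda=\theta\theta^\top$ gives $\mathcal E_0\le\sup_{\theta\in\Theta}W(\theta)\le\psi_1$. For symmetric i.i.d. arms, Proposition 3.6(b) then yields

$$
R_{[T]}\le\sqrt T\psi_T+8T\psi_T\le9T\psi_T .\qquad\square
$$

**Proof of Proposition 4.2.** The hypotheses imply $\alpha\le2$. Put $k=\lceil\log_{4/3}(6/\alpha)\rceil\ge4$, $C_\alpha=2^k$ and $n=64T$. Take $s'=\lfloor s/2^k\rfloor$ disjoint blocks of coordinates, each of size $m=\lfloor d/s'\rfloor\ge ed/s$.

Independently in each block, let $\delta$ have one nonzero entry, at a uniform position and with a uniform sign, of magnitude

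$$
b=\min\big\{1/s',\ 2\sqrt{(\log m)/n}\big\}.
$$

Put $a=b\sqrt n/2$, so that $e^{a^2}\le m$. Comparing power series gives $\cosh(au)-1\le e^{a^2}(e^{u^2/2}-1)$. For any $w$ and any block, it follows that

$$
\frac1m\sum_i\cosh(aw_i)\le1+\sum_i\big(e^{w_i^2/2}-1\big)\le\exp\Big(\frac12\sum_iw_i^2\Big),
$$

where the sums run over the block. Multiply over the blocks and take $w=\frac{\sqrt n}2\Sigma_Pv$. Since $\|\Sigma_Pv\|_2\le\|v\|_P$, this proves that $\delta$ is $n$-diffuse.

We have $Eh(\delta)=\frac12EW(\delta)\ge\frac\alpha2b\sqrt{s'}$ and $\|\delta\|_P\le b\sqrt{s'}$. All averages required by Lemma 3.4 lie in $\Theta_s$. Since $\sqrt2\,(3/4)^k\le\alpha/4$, that lemma gives

$$
R_{[T]}(\Theta_s)\ge T\,S_T(\Theta_s)\ge\frac{\alpha\,T\,b\sqrt{s'}}{4k}.
$$

Substituting $b$ and using $s/2^{k+1}\le s'\le s$ completes the proof. □
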